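# Iteration complexity of a three-term conjugate gradient method on definable and higher-order smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotfi and Hosseini proved that their three-term conjugate gradient method with strong Wolfe steps satisfies $\liminf\|\nabla f(x_k)\|=0$ when the initial level set is bounded and the gradient is Lipschitz. We bound the number $N(\varepsilon)$ of iterations that the same method, with no restart or safeguard, needs to reach $\|\nabla f(x_k)\|<\varepsilon$. If $f$ is bounded below, has a Lipschitz gradient and is definable in an o-minimal structure (for instance, semialgebraic), then $N(\varepsilon)=O(\varepsilon^{-2})$, even when the level set is unbounded. If the level set is bounded and the first and $r$-th derivatives of $f$ are Lipschitz, then $N(\varepsilon)=O(\varepsilon^{-2-2/r})$. For every integer $r\ge1$, this order is attained in dimension $O(\log(1/\varepsilon))$ by suitably chosen functions and strong Wolfe steps. For real analytic $f$ with a bounded level set, each run satisfies $N(\varepsilon)=O(\varepsilon^{-b})$ for some $b<1$.

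2020 *Mathematics Subject Classification.* 90C30, 90C60.

*Keywords.* Unconstrained optimization; Three-term conjugate gradient method; Iteration complexity; Definable functions

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

for a continuously differentiable, possibly nonconvex function $f$ with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A classical conjugate gradient (CG) method starts from $d_0=-g_0$ and iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{2}$$

Throughout, the step length $\alpha_k>0$ obeys the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{3}$$

with $0<\delta<\frac12$ and $\delta<\sigma<1$.

Powell [2] showed that the Polak–Ribière–Polyak choice of $\beta_k$ can fail on nonconvex functions. Gilbert and Nocedal [3] proved $\liminf\|g_k\|=0$ for its nonnegative part, assuming sufficient descent, a Lipschitz gradient and a bounded level set. Their argument was adapted to the methods of Dai and Liao [4] and of Hager and Zhang [5], and to three-term methods [6]. Lotfi and Hosseini [1, Theorem 3.4] used it for the three-term method studied here. These proofs proceed by contradiction and state no rate.

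Bounds of order $\varepsilon^{-2}$, the order known for steepest descent, have been obtained for CG methods by Chan–Renous-Legoubin and Royer [7] and by Neumaier, Kimiaei and Azmi [8]; see also [9]. Those methods control the search direction by restart tests or other safeguards. Das Gupta et al. [10] obtained rates for unmodified CG methods, but for strongly convex functions and exact line searches.

We analyze the method of [1] without changing its directions or its line search. Let

$$N(\varepsilon)=\inf\{k:\|g_k\|<\varepsilon\},$$

where $\|\cdot\|$ is the Euclidean norm. The theorem of [1] says that $N(\varepsilon)$ is finite for all $\varepsilon>0$. Our main result, Theorem 3.9, bounds $N(\varepsilon)$ in terms of the number of times the gradient can change direction along a line segment. For $f$ bounded below with a Lipschitz gradient, we obtain the following bounds.

| Further hypotheses | $N(\varepsilon)$ | Result |
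|---|---|---|
| $f$ definable, level set possibly unbounded | $O(\varepsilon^{-2})$ | Theorem 3.9(a) |
| bounded level set, Lipschitz $r$-th derivative | $O(\varepsilon^{-2-2/r})$ | Theorem 3.9(b) |
| bounded level set, $f$ real analytic | $O(\varepsilon^{-b})$, with $b<1$ and the constant depending on the run | Corollary 4.2 |

The first line removes the boundedness assumption of [1] and reaches the order of [7, 8] without restarts. It covers, for example, robust regression with the loss $s^2/(1+s^2)$. The case $r=1$ of the second line needs only the hypotheses of [1]. Theorem 5.1 shows that, for every $r$, the exponent $2+2/r$ is the best possible in a bound that is independent of the dimension and valid for all strong Wolfe steps. All bounds count iterations, not function evaluations.

Section 2 recalls the method and rewrites its recursion. Section 3 proves the complexity bounds, and Section 4 derives rates under a Łojasiewicz inequality. Section 5 constructs the worst-case examples.

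## 2. Motivation and algorithm

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Cheng et al. [11] combined a parameter of Wei–Yao–Liu type [12] with the Dai–Liao correction [4]:

$$\beta_{k+1}=\frac{g_{k+1}^T\big(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\big)}{-d_k^Tg_k}-t\,\frac{g_{k+1}^Ts_k}{d_k^Ty_k},\qquad t>0. \tag{4}$$

Lotfi and Hosseini inserted it into a three-term direction from [6]:

$$d_{k+1}=-g_{k+1}+\beta_{k+1}\Big(d_k-\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}g_{k+1}\Big). \tag{5}$$

**Algorithm 2.1** (the method of [1]).

*Step 0:* Fix $t,\delta,\sigma$ and $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 1:* If $g_k=0$, stop.

*Step 2:* Take any $\alpha_k>0$ satisfying (3), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3:* Form $d_{k+1}$ from (4) and (5), increase $k$ by one, and return to Step 1.

A *run* is any sequence produced in this way. The practical test $\|g_k\|_\infty<\varepsilon$ of [1] is met after at most $N(\varepsilon)$ iterations.

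For $a\ne0$ write $\hat a=a/\|a\|$. We often use the inequality

$$\|\hat a-\hat b\|\le\frac{2\|a-b\|}{\max\{\|a\|,\|b\|\}}. \tag{6}$$

As in the classical analysis of the Fletcher–Reeves method [13], we rescale the direction. Put

$$v_k=\frac{d_k}{\|g_k\|^2},\quad V_k=\|v_k\|,\quad u_k=\hat d_k,\quad \ell_k=\|s_k\|,\quad \rho_k=g_{k+1}^Tv_k,\quad m_k=\tfrac12\|\hat g_{k+1}-\hat g_k\|^2 .$$

Then $g_k^Tv_k=-1$ and $0\le m_k\le2$. Conditions (3) become

$$f_k-f_{k+1}\ge\delta\ell_k/V_k,\qquad |\rho_k|\le\sigma. \tag{7}$$

Since $d_k^Ty_k=(1+\rho_k)\|g_k\|^2$, formulas (4) and (5) become

$$v_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+\mu_k\Big(v_k-\rho_k\frac{g_{k+1}}{\|g_{k+1}\|^2}\Big),\qquad
\mu_k=m_k-\frac{t\rho_k}{1+\rho_k}\,\frac{\ell_k}{V_k\|g_{k+1}\|^2}. \tag{8}$$

The vector multiplied by $\mu_k$ is the orthogonal projection of $v_k$ onto $g_{k+1}^\perp$.

These formulas suggest the analysis. Progress is slow only when $V_k$ is large, and $V_k$ stays large during slow progress only if the gradient keeps changing direction. At the same time, slow iterations stay close to a straight line. We therefore count changes of the gradient direction along lines.

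## 3. Convergence Analysis

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, and let $B\in(0,\infty]$ be an upper bound for its diameter.

**Assumption 3.1.** $\Delta=f(x_0)-\inf f$ is finite.

**Assumption 3.2.** Some $L$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ agrees with $g$ on $\mathcal L$.

We enlarge $L$ if necessary so that $L\ge t\sigma/(1-\sigma)$, and we put $L_*=L/(\delta(1-\sigma))$. Under Assumption 3.1, Step 2 can always be carried out.

"Definable" refers to a fixed o-minimal expansion of the real field [14]. One such structure contains all semialgebraic functions, the exponential function and all restricted analytic functions. Besides the usual closure properties, we use one fact: the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

**Remark 3.3.** Assumption 3.2 allows several choices of $G$.

(i) By Kirszbraun's theorem, it holds whenever $g$ is $L$-Lipschitz on $\mathcal L$. Thus the hypotheses of [1] imply both assumptions, with $B<\infty$.

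(ii) If $\mathcal L$ is bounded and $f$ is $C^{r+1}$ near $\mathcal L$ for some $r\ge1$, multiplying $g$ by a cutoff gives a compactly supported $G$ of class $C^r$.

(iii) If $g|_{\mathcal L}$ is definable and $L'$-Lipschitz, McShane's formula $G_i(x)=\inf_{y\in\mathcal L}\{\partial_if(y)+L'\|x-y\|\}$ gives a definable Lipschitz $G$. This applies when $f$ is definable and $g$ is Lipschitz on $\mathcal L$. It also applies when $\mathcal L$ is bounded and $f$ is real analytic near $\mathcal L$, because finitely many closed boxes in the domain of analyticity cover $\mathcal L$.

**Definition 3.4.** Let $p\ge1$ be an integer, $\varepsilon>0$ and $h\in[\varepsilon/L,\infty]$. Consider finitely many points $z_0,z_1,\dots$ lying in this order on a segment of length at most $h$, with $\|G(z_i)\|\ge\varepsilon/2$ for all $i$. Call $i$ a *turn* if $\|\hat G(z_{i+1})-\hat G(z_i)\|\ge\frac12$. We say that $G$ has property $\mathrm T(p,h,\varepsilon)$ if every such sequence has at most $p$ turns.

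**Lemma 3.5.** *Let Assumption 3.2 hold.*

*(a) If $G$ is definable, there is $p$ such that $\mathrm T(p,\infty,\varepsilon)$ holds for all $\varepsilon>0$.*

*(b) Let $r\ge1$ be an integer. If $D^{r-1}G$ is Lipschitz with constant $L_r>0$, then $\mathrm T(800r,h,\varepsilon)$ holds with $h=\max\{\varepsilon/L,(\varepsilon/L_r)^{1/r}\}$.*

*Proof.* (a) Partition the unit sphere into semialgebraic sets $S_1,\dots,S_q$ of diameter less than $\frac12$. The sets

$$\{s\in\mathbb R:\ G(x+su)\ne0,\ \hat G(x+su)\in S_l\}$$

form a definable family in $(x,u,l)$. Each therefore has at most $p_0$ components, with $p_0$ independent of $(x,u,l)$. On a given line these components are at most $qp_0$ disjoint intervals. Every turn passes from one of them to a later one, so $p=qp_0$ suffices.

(b) First take a segment of length at most $(\varepsilon/L_r)^{1/r}/100$. By Taylor's theorem, $G$ is within $\varepsilon/100$ of a polynomial curve $P$ of degree at most $r-1$ on this segment. At the points $z_i$ we have $P\ne0$ and, by (6), $\|\hat G-\hat P\|\le1/25$. At a turn, the angle between $P(z_i)$ and $P(z_{i+1})$ is thus at least $0.42>\pi/8$.

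We now use the random hyperplane argument of integral geometry, as in [15]. Let $\xi$ be uniform on the unit sphere. At each turn, $\xi^TP(z_i)$ and $\xi^TP(z_{i+1})$ have opposite signs with probability at least $1/8$. The polynomial $\xi^TP$ changes sign at most $r-1$ times. Hence there are at most $8(r-1)$ turns.

Cutting a segment of length $(\varepsilon/L_r)^{1/r}$ into 100 pieces gives at most $800(r-1)+99$ turns. The same argument with $r=1$ and $L_1=L$ covers the length $\varepsilon/L$. □

For a given $\varepsilon>0$, put

$$W_k=\varepsilon V_k,\qquad \lambda_k=L\ell_k/\varepsilon,\qquad a_k=L_*(f_k-f_{k+1})/\varepsilon^2 .$$

**Lemma 3.6.** *Let Assumptions 3.1 and 3.2 hold. If $g_k\ne0$, then*

$$\lambda_k/W_k\le a_k,\qquad V_k^{-2}\le L_*(f_k-f_{k+1}). \tag{9}$$

*If $\|g_k\|,\|g_{k+1}\|\ge\varepsilon$, then also:*

*(i) $W_{k+1}/W_k\le m_k+a_k+\sqrt{a_k}\le3(1+a_k)$;*

*(ii) if $\mu_k\le0$, then $W_{k+1}\le1+\lambda_k\le(a_k+\sqrt{a_k})W_k$;*

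*(iii) if $\mu_k>0$, then $\|u_{k+1}-u_k\|\le2/W_k+2/W_{k+1}$.*

*Proof.* The two conditions (7) give

$$a_k\ge\frac{\lambda_k}{(1-\sigma)W_k},\qquad 1-\sigma\le1+\rho_k=y_k^Tv_k\le\lambda_kW_k.$$

Hence $a_k\ge\lambda_k/W_k$ and $a_k\ge W_k^{-2}$, which is (9). The second of these is Zoutendijk's estimate [13].

From (8) and $L\ge t\sigma/(1-\sigma)$ we get

$$|\mu_k-m_k|\le\lambda_k/W_k,\qquad W_{k+1}\le1+|\mu_k|W_k.$$

This proves (i). If $\mu_k\le0$, then $|\mu_k|\le|\mu_k-m_k|$, which proves (ii). If $\mu_k>0$, then $\|v_{k+1}-\mu_kv_k\|\le(1+\mu_k)/\varepsilon$, and (6) yields

$$\|u_{k+1}-u_k\|\le\frac{2(1+\mu_k)}{\max\{W_{k+1},\mu_kW_k\}}\le\frac2{W_{k+1}}+\frac2{W_k}.\qquad\square$$

**Lemma 3.7.** *Let Assumptions 3.1 and 3.2 and property $\mathrm T(p,h,\varepsilon)$ hold. Put $J=4p$ and $\kappa=81^{-J}$. Suppose that $\|g_k\|\ge\varepsilon$ for $i\le k\le i+J$, that $a_k\le\kappa$ for $i\le k<i+J$, and that $\ell_i+\dots+\ell_{i+J-1}\le h$. Then $W_{i+J}\le3^{-J/2}W_i$.*

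*Proof.* Each of the $J$ ratios $W_{k+1}/W_k$ is at most $m_k+2\sqrt\kappa\le3$. If some $\mu_k\le0$, Lemma 3.6(ii) bounds their product by $2\sqrt\kappa\,3^{J-1}\le3^{-J}$.

Suppose instead that all $\mu_k>0$. For $i\le j\le k<i+J$ we have $1/W_j\le3^{k-j}/W_k$. Lemma 3.6(iii) then gives

$$\|u_k-u_i\|\le4\sum_{j=i}^k\frac1{W_j}\le\frac{2\cdot3^J}{W_k}.$$

The points $z_k=x_i+(\ell_i+\dots+\ell_{k-1})u_i$, for $i\le k\le i+J$, lie in order on a segment of length at most $h$. By (9),

$$\|g_k-G(z_k)\|\le L\sum_{j=i}^{k-1}\ell_j\|u_j-u_i\|\le2\cdot3^J\varepsilon\sum_{j=i}^{k-1}\frac{\lambda_j}{W_j}\le2J3^J\kappa\,\varepsilon\le\frac{\varepsilon}{100}.$$

Thus $\|G(z_k)\|\ge\varepsilon/2$ and $\|\hat g_k-\hat G(z_k)\|\le1/50$. At least $3p$ of the $4p$ indices are not turns. For these, $m_k\le\frac12(0.54)^2$, and so $W_{k+1}/W_k\le\frac13$. The product of all the ratios is at most $3^{p-3p}=3^{-J/2}$. □

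From now on we require that $h=\infty$ or $B<\infty$. Put $K=1$ if $h=\infty$, and $K=\lceil B/h\rceil$ otherwise. For finite $h$, the next proof uses the observation of [3] that a path with slowly varying direction cannot be long inside a bounded set.

**Lemma 3.8.** *Let Assumptions 3.1 and 3.2 and property $\mathrm T(p,h,\varepsilon)$ hold, and put $T=18KJ=72pK$. There is $C_p\ge1$, depending only on $p$, such that if $\|g_k\|\ge\varepsilon$ for $i\le k\le i+T$, then*

$$1\le C_pK\log\Big(1+\frac{L_*(f_i-f_{i+T})}{\varepsilon^2}\Big)+\frac4T\log\frac{V_i}{V_{i+T}}. \tag{10}$$

*Proof.* Put $a=a_i+\dots+a_{i+T-1}$ and $\theta=\kappa/(8TJ)$. We show that

$$\frac1T\log\frac{W_{i+T}}{W_i}\le-\frac14+\frac4\theta\log(1+a). \tag{11}$$

This is (10) with $C_p=16/(\theta K)=2304J^281^J$.

If $a>\theta$, then $\log(1+a)\ge\theta/2$. By Lemma 3.6(i), the left side of (11) is at most $\log3+\log(1+a)$, and (11) follows.

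Now let $a\le\theta$, so that every ratio $W_{k+1}/W_k$ is at most 3. Divide the $T$ steps into $18K$ consecutive blocks of $J$ steps. Call a block *long* if the lengths $\ell_k$ of its steps add up to more than $h$. We claim that at most $3K$ blocks are long.

This is clear if there is no long block, and in particular if $h=\infty$. Otherwise put $H=Lh/\varepsilon\ge1$ and $\Lambda=8TH$. A long block contains a step with $\lambda_k>H/J$, and (9) gives $W_k>H/(J\theta)$ at that step. Hence every long block starts with

$$W>3^{-J}H/(J\theta)\ge3^J\Lambda. \tag{12}$$

Let $j$ be the first index of the last long block. We have $W_k\ge\Lambda$ for all $i\le k\le j$. Indeed, suppose $W_k<\Lambda$ for some $k<j$. The first block starting after $k$ then starts with $W<3^J\Lambda$. By (12) it is not long, so by Lemma 3.7 the next block also starts with $W<3^J\Lambda$. Induction contradicts (12) at the index $j$.

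Since $1+\lambda_k\le1+LB/\varepsilon\le1+KH<\Lambda$, Lemma 3.6(ii) shows that $\mu_k>0$ for $i\le k<j$. Lemma 3.6(iii) gives $\|u_k-u_i\|\le4T/\Lambda\le\frac12$ for these $k$, and so $u_i^Tu_k\ge\frac78$. Consequently

$$\frac78\sum_{k=i}^{j-1}\ell_k\le u_i^T(x_j-x_i)\le B\le Kh.$$

There are therefore at most $\frac87K+1\le3K$ long blocks, as claimed.

Lemma 3.7 applies to all the other blocks. It follows that

$$\log\frac{W_{i+T}}{W_i}\le\Big(3KJ-\frac{15KJ}2\Big)\log3\le-\frac T4.\qquad\square$$

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 and property $\mathrm T(p,h,\varepsilon)$ hold, with $h=\infty$ or $B<\infty$. Then every run of Algorithm 2.1 satisfies*

$$N(\varepsilon)\le\Gamma_p\,K^2\,\frac{L_*\Delta}{\varepsilon^2},\qquad \Gamma_p=72p(C_p+2). \tag{13}$$

*In particular, under Assumptions 3.1 and 3.2 the following hold for all $\varepsilon>0$.*

*(a) If $f$ is definable, or more generally if $g|_{\mathcal L}$ is definable, then $N(\varepsilon)\le C\varepsilon^{-2}$, where $C$ depends neither on $\varepsilon$ nor on the run. The level set need not be bounded.*

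*(b) If $B<\infty$ and $D^{r-1}G$ is Lipschitz with constant $L_r>0$, then*

$$N(\varepsilon)\le\Gamma_{800r}\Big\lceil B\Big(\frac{L_r}\varepsilon\Big)^{1/r}\Big\rceil^2\frac{L_*\Delta}{\varepsilon^2}.$$

*Proof.* We may assume $\|g_0\|\ge\varepsilon$. Put $A=L_*\Delta/\varepsilon^2$. Since $V_0=1/\|g_0\|$, (9) gives $A\ge1$.

Let $I\ge0$ be an integer with $IT<N(\varepsilon)$. By (9), $V_0/V_{IT}\le\sqrt A$. Summing (10) over $i=0,T,\dots,(I-1)T$ and using $\log(1+a)\le a$, we obtain

$$I\le C_pKA+\frac2T\log A\le(C_p+1)KA.$$

So there is a largest such $I$, and $N(\varepsilon)\le(I+1)T\le\Gamma_pK^2A$.

Part (a) follows from Remark 3.3(iii) and Lemma 3.5(a). Part (b) follows from Lemma 3.5(b). □

**Remark 3.10.** For $K=1$, the order $L\Delta/\varepsilon^2$ in (13) cannot be lowered. The proof of Lemma 3.5(b) shows that the gradient of any quadratic has property $\mathrm T(8,\infty,\varepsilon)$. Consider the example of Ding et al. [16, Proposition 4.1],

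$$f(z)=\frac L8\sum_{j=1}^n\Big(z_j-z_{j+1}-\frac{4\varepsilon}L\Big)^2,\qquad z_{n+1}=0,$$

started at the origin. With the exact steps $\alpha_k=4/L$, Algorithm 2.1 gives $g_k=-\varepsilon e_{k+1}$ and $d_k=\varepsilon(e_1+\dots+e_{k+1})$ for $k<n$. Hence $N(\varepsilon)\ge n=L\Delta/(2\varepsilon^2)$.

## 4. Convergence Rate Analysis

The last term of (10) does not involve $\varepsilon$, so it telescopes even if $\varepsilon$ changes from one group of $T$ steps to the next. This yields the rates for function values that are familiar from other descent methods under a Łojasiewicz inequality (compare [17]), without any angle condition.

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold with a definable $G$, and take $p$ from Lemma 3.5(a). For an infinite run put $E_k=f_k-\lim_jf_j$. Suppose that*

$$\|g_k\|^2\ge\nu E_k^{2\tau}\quad\text{for all }k, \tag{14}$$

*where $\nu>0$ and $\frac12\le\tau<1$.*

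*(a) If $\tau=\frac12$, then $E_k\le E_0\exp\big(2-\frac{\nu k}{72pC_pL_*}\big)$.*

*(b) If $\tau>\frac12$, then $E_k=O(k^{-1/(2\tau-1)})$ and $N(\varepsilon)=O(\varepsilon^{-(2-1/\tau)})$ as $\varepsilon\to0$.*

*Proof.* Here $K=1$ and $T=72p$. Put $Q=L_*/\nu$ and $F_j=E_{jT}>0$, and write $F_j=(1+q_j)F_{j+1}$. By (14), Lemma 3.8 applies at $i=jT$ with $\varepsilon^2=\nu F_{j+1}^{2\tau}$. Summation gives

$$I\le C_p\sum_{j<I}\log\big(1+QF_{j+1}^{1-2\tau}q_j\big)+\frac4T\log\frac{V_0}{V_{IT}}. \tag{15}$$

By (9), $(V_0/V_{IT})^2\le L_*E_0/\|g_0\|^2$.

(a) From (9) and (14) at $k=0$ we get $Q\ge1$. Also $(V_0/V_{IT})^2\le Q$. Since $\log(1+Qq)\le Q\log(1+q)$ for $q\geq0$, (15) implies

$$I\le C_pQ\big(1+\log(F_0/F_I)\big).$$

Taking $I=\lfloor k/T\rfloor$ proves (a).

(b) Put $b=2\tau-1$. For $A,q\ge0$ we have

$$\log(1+Aq)\le A\min\{q,1\}+\log(1+q),\qquad 1-(1+q)^{-b}\ge(1-2^{-b})\min\{q,1\}.$$

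The sum in (15) is therefore at most

$$\frac Q{1-2^{-b}}\sum_{j<I}\big(F_{j+1}^{-b}-F_j^{-b}\big)+\log\frac{F_0}{F_I}=O(F_I^{-b}). \tag{16}$$

Thus $I=O(F_I^{-b})$, which is the first assertion.

For the second, let $IT<N(\varepsilon)$ and put $\zeta=\varepsilon^{1/\tau}$. For the indices $j<I$ with $F_{j+1}\ge\zeta$, apply (10) as above. By (16), their first logarithms add up to $O(\zeta^{-b})$. For the remaining $j<I$, apply (10) with $\varepsilon$ itself. The first of these contributes at most $\log(1+L_*\Delta/\varepsilon^2)$, and the others together contribute at most $L_*\zeta/\varepsilon^2$. The terms in $V$ telescope as before. Since $\zeta^{-b}=\zeta/\varepsilon^2=\varepsilon^{1/\tau-2}$, we obtain $I=O(\varepsilon^{1/\tau-2})$. □

Part (a) gives r-linear convergence of the function values for definable, possibly nonconvex functions that satisfy our two assumptions and the Polyak–Łojasiewicz inequality. The linear rate in [1, Theorem 4.2] requires uniform convexity.

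**Corollary 4.2.** *If $\mathcal L$ is bounded and $f$ is real analytic near $\mathcal L$, then for each run there is $b<1$ such that $N(\varepsilon)=O(\varepsilon^{-b})$ as $\varepsilon\to0$.*

*Proof.* We may assume that the run is infinite. Remark 3.3 provides a definable $G$. Let $f_\infty=\lim f_k$. By Łojasiewicz's inequality [18], each point of the compact set $\{x\in\mathcal L:f(x)=f_\infty\}$ has a neighborhood on which $\|g\|^2\ge\nu|f-f_\infty|^{2\tau}$, for some $\nu>0$ and $\tau\in(\frac12,1)$.

Finitely many of these neighborhoods contain all $x_k$ with $k$ large. Take the largest of their exponents, and decrease $\nu$ to cover the finitely many remaining iterates. Then (14) holds, and Theorem 4.1(b) applies. □

## 5. Worst-Case Examples

**Theorem 5.1.** *Fix an integer $r\ge1$ and the parameters $t,\delta,\sigma$. There are $C,c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there exist $n\le C\log(1/\varepsilon)$, a function $f\in C^\infty(\mathbb R^n)$ and a run of Algorithm 2.1 such that*

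$$\sup_x\|D^jf(x)\|\le C\quad(0\le j\le r+1),\qquad \operatorname{diam}\mathcal L\le C,\qquad N(\varepsilon)\ge c\,\varepsilon^{-2-2/r}.$$

As in [2, 19], we prescribe the iterates, values and gradients first and interpolate afterwards. The gradients will have norm at least $\varepsilon/3$, which suffices after replacing $\varepsilon$ by $3\varepsilon$. In this section $\varepsilon$ is small,

$$h=\varepsilon^{1/r},\qquad\omega=\sqrt h,$$

and all $O$ and $o$ estimates are uniform as $\varepsilon\to0$ for fixed $r,t,\sigma$.

Write $\gamma^*=\gamma/\|\gamma\|^2$. A *state* is a triple $(x,\gamma,w)$ with $\gamma^Tw=-1$. It represents an iterate with $g=\varepsilon\gamma$ and $v=w/\varepsilon$. A *move* is given by a length $\ell>0$ and a vector $\gamma_+\ne0$ with $\rho=\gamma_+^Tw\in[-\sigma,\sigma]$. In accordance with (8), it leads to the state $(x+\ell\hat w,\gamma_+,w_+)$, where

$$w_+=-\gamma_+^*+\mu(w-\rho\gamma_+^*),\qquad
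\mu\|w\|=m\|w\|-\frac{t\rho}{1+\rho}\,\frac{\ell}{\varepsilon\|\gamma_+\|^2},\qquad m=\tfrac12\|\hat\gamma_+-\hat\gamma\|^2. \tag{17}$$

The *price* of the move is $\varepsilon\ell/(2\|w\|)$. By (7) and $\delta<\frac12$, a move is a strong Wolfe step if $f$ drops by at least its price. Moves are preserved by isometric embeddings.

The first lemma constructs about $1/h$ cheap moves along a line, after which the Dai–Liao term reverses the direction.

**Lemma 5.2.** *Let $S=\operatorname{diag}(-1,-1,1)$ and $R=3t\sigma/((1+\sigma)\varepsilon)$, and let $M$ be the largest odd integer not exceeding $1/h$. There are states $(X_j,\gamma_j,w_j)$ in $\mathbb R^3$, $0\le j\le M+1$, linked by moves and with $X_0=0$, such that:*

*(i) $\gamma_{M+1}=S\gamma_0$, $w_{M+1}=Sw_0$, and $w_0=U-\gamma_0^*$ with $U\perp\gamma_0$ and $\|U\|\le2R$;*

*(ii) each $\gamma_j$ has third coordinate $\omega$ and norm in $[\frac13,2]$; moreover $\|\gamma_0\|,\|\gamma_M\|\ge1$ and $\|w_M\|\ge R$;*

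*(iii) all the moves have direction $e_1+o(1)$, the first $M$ have length $h$, and the last has length $3+o(1)$;*

*(iv) all $X_j$ have third coordinate $O(\varepsilon\omega)$, that of $X_{M+1}$ is a negative number $-\zeta$, and the prices add up to at most $\varepsilon\omega\zeta$.*

*Proof.* Take parameters $(s,Z)\in[2,3]\times[1,4]$. Put $q_1=-1/s$ and $q_j=(-1)^j$ for $j\ne1$. Starting from $U=U_{-1}=(R,0,\omega Z)$, define for $0\le j\le M$

$$\gamma_j=(\xi_j,q_j,\omega),\qquad U_j=U_{j-1}-\gamma_j^*/\Pi_j,\qquad w_j=\Pi_jU_j .$$

Here $\xi_j$ is determined by $\gamma_j^TU_{j-1}=0$, while $\Pi_0=1$ and $\Pi_j=\frac12\|\hat\gamma_j-\hat\gamma_{j-1}\|^2\Pi_{j-1}$.

By induction, $\Pi_j\ge(3/2)^j$ and $\|U_j-U\|\le9$. Indeed, the bound on $U_{j-1}$ gives $\xi_j=O(\varepsilon)$. Hence $\hat\gamma_j=(-1)^je_2+o(1)$ and, for $j\ge1$, $\Pi_j/\Pi_{j-1}=2-o(1)$. As $\|\gamma_j^*\|\le3$, we get $\|U_j-U\|\le3\sum_{l\ge0}(2/3)^l=9$.

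We have $\gamma_j^Tw_j=-1$, and consecutive pairs $(\gamma_j,w_j)$ satisfy (17) with $\rho=0$, whatever the length. We give these $M$ moves the length $h$.

To close the orbit, put $\gamma_{M+1}=S\gamma_0$ and

$$\tilde U=U_M-\sigma\gamma_{M+1}^*/\Pi_M=(\tilde R,\tilde Y,\omega\tilde Z).$$

This vector depends continuously on $(s,Z)$. The sums defining it are dominated by geometric series, so, uniformly in $(s,Z)$,

$$\frac{\tilde R}R\to1,\qquad \tilde Y\to-\sum_{j\ge0}\frac{2^{-j}}{q_j}=\frac s2-\frac76,\qquad \tilde Z\to Z-\sum_{j\ge0}\frac{2^{-j}}{q_j^2}=Z-\frac{3+s^2}2 .$$

Thus $\tilde Y$ is negative for $s=2$ and positive for $s=3$. Likewise $\tilde Z+Z\tilde R/R$ is negative for $Z=1$ and positive for $Z=4$. By the Poincaré–Miranda theorem [20], two continuous functions with these signs on opposite sides of a rectangle have a common zero. Fix such a zero. Then $\tilde U=-(\tilde R/R)SU$.

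It follows that $\gamma_{M+1}^T\tilde U=0$. So the last move has $\rho=\gamma_{M+1}^Tw_M=\sigma$ and $w_M-\rho\gamma_{M+1}^*=\Pi_M\tilde U$. By (17), $w_{M+1}=Sw_0$ holds if $\mu=-R/(\Pi_M\tilde R)$. For this value, $\mu\|w_M\|=-(1+o(1))R$.

Since $M$ is odd, $\gamma_{M+1}-\gamma_M$ is a multiple of $e_1$. Its inner product with $w_M$ is $1+\sigma$, so its norm is $O(1/\|w_M\|)$ and $m\|w_M\|=o(1)$. The second equation of (17) now reads

$$\mu\|w_M\|=o(1)-\frac{R\ell}{3\|\gamma_0\|^2}.$$

The required $\mu$ is therefore obtained with a length $\ell=3+o(1)$. This proves (i)–(iii).

The third coordinate of $U_j$ decreases monotonically from $\omega Z$ at $j=-1$ to $-(1+o(1))\omega Z$ at $j=M$. Also $\|U_j\|=(1+o(1))R$. The first $M$ moves have total length at most 1, so they change the third coordinate of the point by at most $(1+o(1))\omega Z/R$ in total. The last move lowers it by $(3+o(1))\omega Z/R$. Hence all third coordinates are $O(\varepsilon\omega)$, and

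$$\varepsilon\omega\zeta\ge(2-o(1))\,\varepsilon h/R.$$

Since $\sum_{j<M}1/\Pi_j\to2$ and $1/\Pi_M=o(h)$, the prices add up to $(1+o(1))\varepsilon h/R$. This proves (iv). □

The second lemma lets us travel between copies of this orbit. Put $\eta=10^{-3}$.

**Lemma 5.3.** *There is $c_0=c_0(t,\sigma)>0$ with the following property. Let $(x,\gamma,w)$ be a state with $\frac12\le\|\gamma\|\le2$, and let $e$ be a unit vector orthogonal to $u=\hat w$. If $\|w\|>1$, choose $e$ so that $\gamma\in\mathbb Ru+[0,\infty)e$. Let $\ell\ge\omega$, $\nu\in[\frac12,2]$ and $0\le A\le c_0\ell/\varepsilon$. Then some move of length $\ell$ gives*

$$\|\gamma_+\|=\nu,\qquad\|\hat\gamma_+-e\|\le\eta,\qquad w_+=-\gamma_+^*+Au',$$

*where $u'$ is a unit vector orthogonal to $\gamma_+$ with $\|u'-u\|\le\eta$.*

*Proof.* Put $W=\|w\|\ge\frac12$ and $\bar\rho=\min\{\sigma,\eta/8\}$. For $|\rho|\le\bar\rho$ let $\psi=\arcsin(\rho/(\nu W))$, so that $|\psi|\le\eta$. Set

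$$\gamma_+=\nu(e\cos\psi+u\sin\psi),\qquad u'=u\cos\psi-e\sin\psi.$$

Then $\gamma_+^Tw=\rho$, and (17) gives $w_+=-\gamma_+^*+A(\rho)u'$ with

$$A(\rho)=\Big(mW-\frac{t\rho}{1+\rho}\,\frac\ell{\varepsilon\nu^2}\Big)\cos\psi .$$

If $W\le1$, then $mW\le2$. If $W>1$, both $\hat\gamma$ and $\hat\gamma_+$ are within $\pi/W$ of $e$, so $mW\le2\pi^2$. Since $\ell/\varepsilon\ge\varepsilon^{-1/2}$, we have $A(\bar\rho)<0$ for small $\varepsilon$. On the other hand, $A(-\bar\rho)\ge t\bar\rho\ell/(8\varepsilon)$. The intermediate value theorem gives the result with $c_0=t\bar\rho/8$. □

*Proof of Theorem 5.1.*

**Step 1: a coil.** By Lemma 5.2(iv) we can choose values $0=\phi_0>\dots>\phi_{M+1}=-\varepsilon\omega\zeta$ whose drops are at least the prices. Continue the orbit by

$$X_{j+M+1}=SX_j+X_{M+1},\qquad(\gamma_{j+M+1},w_{j+M+1})=(S\gamma_j,Sw_j),\qquad\phi_{j+M+1}=\phi_j-\varepsilon\omega\zeta .$$

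After $2M+2$ moves the point is translated by $-2\zeta e_3$, and $(\gamma,w)$ repeats. So all the points lie on $2M+2$ lines parallel to $e_3$. The first coordinates of these lines lie in $[0,1]\cup[3-o(1),4+o(1)]$ and are at least $h/2$ apart. Every $\gamma_j$ has third coordinate $\omega$. Hence the values and gradients prescribed on the line through $X_j$ are those of the single affine function $\phi_j+\varepsilon\gamma_j^T(x-X_j)$.

A *coil* is the part of this orbit with $0\le j\le(2M+2)\lfloor1/(2\zeta)\rfloor+M$. It has at least $c/(h\varepsilon\omega)$ points, lies within distance 5 of its first point, and has total drop at most $2\varepsilon\omega$. Its last state is a translate of state $M$.

**Step 2: joining coils.** Put

$$I=\lceil1/(\varepsilon\omega)\rceil,\qquad n=\max\{3,\lceil\log_2(I+1)\rceil\},\qquad D=\max\{1000,6t/c_0\}.$$

By comparison of volumes, a maximal $D$-separated subset of a ball of radius $2D$ in $\mathbb R^n$ has at least $2^n$ points. Choose distinct points $o_0,\dots,o_I$ from it.

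A *reset state* is one with $\|\gamma\|=1$ and $w=-\gamma$, which means $d=-g$. Start with a reset state at $x_0=o_0$ and the value $f_0=0$. For $i=1,\dots,I$, stage $i$ begins with a reset state at a point $Y_0$ within $D/20$ of $o_{i-1}$. Let $\bar u$ be the unit vector pointing from $Y_0$ to $o_i$. Apply Lemma 5.3 as follows, with $\nu=1$ unless stated otherwise.

1. Take $\ell=\omega$, $A=0$, and $e$ orthogonal to both $\bar u$ and the current direction. This gives a reset state at a point $Y_1$.

2. Take $\ell=\omega$ and $A=0$. Let $-e$ be the normalized projection of $\bar u$ onto the orthogonal complement of the current direction, so that $\|e+\bar u\|\le2\eta$. This gives a reset state at $Y_2$ whose direction is within $3\eta$ of $\bar u$.

3. Take $\ell=\omega$, $A=c_0\omega/\varepsilon$ and any admissible $e$. This gives a state at $Y_3$ whose direction is within $5\eta$ of $\bar u$. Since $\omega^2\ge\varepsilon$, it has $\|w\|\ge c_0/\omega$.

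4. Take $\ell=\|o_i-Y_0\|\in[D/2,5D]$, $\nu=\|\gamma_0\|$ and $A=\|U\|$. This is allowed because $\|U\|\le3t/\varepsilon\le c_0\ell/\varepsilon$. The move ends within $3\omega+D/40$ of $o_i$. By Lemma 5.2(i), the new state is the image of $(X_0,\gamma_0,w_0)$ under an isometric embedding of $\mathbb R^3$.

5. Follow the image of the coil. Then take $\ell=10$ and $A=0$. The resulting reset state begins the next stage.

Let group $i$ consist of the $i$-th coil and the points $Y_0,\dots,Y_3$ that follow it. Group 0 has no coil, and group $I$ has only one point after its coil. Each group $i$ lies within $D/40+16\le D/20$ of $o_i$.

The step from $Y_1$ to $Y_2$ makes an angle with each neighboring step whose cosine is at most $\eta$ in absolute value. Hence the points $Y_l$ of a group are at least $\omega/2$ apart. By Lemma 5.2(iii), they are at distance at least 5 from the lines of the coil in that group.

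On each move outside the coils, let the value drop by exactly the price, which is $O(\varepsilon\omega)$. Each stage then has total drop $O(\varepsilon\omega)$, so all the values $f_k$ lie in an interval $[-C,0]$. The number of iterates is at least

$$I\cdot\frac c{h\varepsilon\omega}\ge\frac c{\varepsilon^2h^2}=c\,\varepsilon^{-2-2/r}.$$

**Step 3: interpolation.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. For a point or a line $\Sigma$ and $b>0$, put

$$\chi_{\Sigma,b}(x)=\chi\big(\operatorname{dist}(x,\Sigma)^2/b^2\big).$$

Its $j$-th derivative has operator norm $O(b^{-j})$, independently of $n$.

Let $\Psi_0=0$. For $i\ge1$, let $\Psi_i$ be the affine function that takes the prescribed value at the first point of coil $i$ and whose gradient is $\varepsilon\omega$ times the image of $e_3$.

The data of group $i$ are carried by the lines $\Sigma$ of its coil, for which we put $b_\Sigma=h/4$, and by the single points $\Sigma=\{Y_l\}$, for which we put $b_\Sigma=\omega/4$. The open $b_\Sigma$-neighborhoods of these sets are pairwise disjoint. On each $\Sigma$, the prescribed values and gradients are those of an affine function $\Psi_\Sigma$.

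The difference $\Psi_\Sigma-\Psi_i$ has gradient $O(\varepsilon)$. If $\Sigma$ is a line, this difference is constant on $\Sigma$, and the constant is $O(\varepsilon^2h)$ by Lemma 5.2(iv). If $\Sigma$ is a point, the difference there is $O(\varepsilon\omega)$. In both cases it is $O(\varepsilon b_\Sigma)$ on the $b_\Sigma$-neighborhood of $\Sigma$. Define

$$F_i=\Psi_i+\sum_{\Sigma\text{ in group }i}\chi_{\Sigma,b_\Sigma}\,(\Psi_\Sigma-\Psi_i),\qquad f=1+\sum_{i=0}^I\chi_{\{o_i\},D/2}\,(F_i-1).$$

In each sum, the terms are supported in the closures of pairwise disjoint open sets. A term of the first sum has $j$-th derivative $O(\varepsilon b_\Sigma^{1-j})$. This is $O(1)$ for $0\le j\le r+1$, because $h/4\le b_\Sigma\le1$ and $h^r=\varepsilon$. Also $\Psi_i$ is uniformly bounded on the ball of radius $D/2$ about $o_i$. Hence $f$ and its derivatives up to order $r+1$ are bounded by a constant.

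Outside these balls $f=1>f(x_0)$, so $\operatorname{diam}\mathcal L\le5D$. Finally, $f$ has the prescribed value and gradient at every iterate. By (7) and (8), the constructed sequence is the beginning of a run of Algorithm 2.1, and all its gradients have norm at least $\varepsilon/3$. □

## 6. Conclusions

The global convergence theorem of Lotfi and Hosseini has a quantitative form that requires no change to their method. For objectives that are bounded below and have a Lipschitz gradient, definability gives $O(\varepsilon^{-2})$ iterations without a bounded level set. With a bounded level set and Lipschitz first and $r$-th derivatives, the worst case over all dimensions and all strong Wolfe steps has exact order $\varepsilon^{-2-2/r}$.

The constant $\Gamma_p$ grows exponentially in $p$, and we have not tried to optimize it. Our gradient bounds concern the smallest gradient seen so far, and we do not claim that the whole sequence $\|g_k\|$ tends to zero. We have not determined the exact exponents in a fixed dimension.
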